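# Near-Optimal Deterministic Kernel Approximation with Greedily Layered Explicit Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features approximate the Gaussian kernel to accuracy $\varepsilon$, uniformly on a ball in $\mathbb R^d$, with $\tilde O(d/\varepsilon^2)$ features. Published deterministic constructions need a super-polynomial number of features when $d$ and $1/\varepsilon$ grow together, and it has been asked to what extent randomness is necessary. We show that it can be removed at almost no cost if features are combined with signs. We give a deterministic, data-independent, polynomial-time construction with $(d/\varepsilon^2)^{1+o(1)}$ features, for any radius that is poly-logarithmic in $d/\varepsilon$. The same bound holds for polynomial kernels of poly-logarithmic degree. For the Gaussian kernel in high dimension, both exponents are optimal among all feature maps, random or not. The construction uses a greedy correlation rule to split several coarse kernels into layers, and then selects a small set of products of their features. For supervised learning, the negatively signed features can be discarded.

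## 1 Introduction

A finite-dimensional feature map turns a kernel method into a linear method, so that the Gram matrix never has to be formed. The standard way to obtain such a map is sampling. With $\tilde O(d/\varepsilon^2)$ random frequencies, the Gaussian kernel is approximated to within $\varepsilon$ on a whole ball [1]. This guarantee holds with high probability, and no efficient procedure is known for checking it on a given sample.

Dao, De Sa and Ré [2] asked to what extent randomness is necessary to approximate a kernel. Their quadrature features beat sampling in fixed dimension, but their bounds grow exponentially with $d$, and they suggest that some sampling may be needed in high dimension. Truncated Taylor features [3] have a similar difficulty, since degree $q$ requires $\binom{d+q}{q}$ monomials. Pseudorandom generators [4, 5] give quasi-polynomially many features. All of these counts are far from $d/\varepsilon^2$.

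One step of our construction parallels an idea of Shahrampour and Tarokh [6]. They pool explicit features from multiple kernels and keep only a few, using a greedy correlation rule whose error decays geometrically. Their rule fits one training set, whereas we need features that work for all pairs of inputs. We run a similar greedy rule on the *input point itself*. Its geometric convergence gives an exact representation of the point with uniformly bounded coefficients. This lets us split each kernel in the pool into layers, where layer $b$ has magnitude $2^{-b}$ and costs a factor $4^b$ in features. The trade-off is that of Monte Carlo sampling, but it holds in the worst case and survives multiplication of kernels.

The result is an explicit approximation of size $(d/\varepsilon^2)^{1+o(1)}$ (Theorems 1 and 2), with a lower bound showing that the exponents cannot be improved (Theorem 3). Like sparse-grid quadrature, it uses weights of both signs. Its positive part is an ordinary feature map whose linear predictors uniformly approximate the whole unit ball of the Reproducing Kernel Hilbert Space (RKHS), as shown in Corollary 4. The proof also relies on tools from pseudorandomness, which we credit in Section 4 after stating the results.

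## 2 Problem Formulation

**Preliminaries:** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbb B^d$ for the closed unit ball of $\mathbb R^d$. For a bivariate function $G$, we let $\|G\|_\infty=\sup_{x,y}|G(x,y)|$. The letter $C$ denotes absolute constants that may change from line to line. We assume $d\ge3$, and we pad vectors with zeros when dimensions must agree.

**Definition 1** (size and weight). A function $G:\mathcal X\times\mathcal X\to\mathbb R$ has *size* at most $M$ and *weight* at most $T$ if there are maps $\Phi,\Psi:\mathcal X\to\mathbb R^M$ with
$$G(x,y)=\langle\Phi(x),\Psi(y)\rangle,\qquad \sup_x\|\Phi(x)\|\cdot\sup_y\|\Psi(y)\|\le T.$$

We can always rescale so that both suprema are at most $\sqrt T$. Concatenating features then shows that size and weight are subadditive. Tensoring features shows that they are submultiplicative under pointwise products.

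**Definition 2** (explicitness). A construction is *explicit* if a deterministic algorithm, given only the parameters and a point $x$, computes the features of $x$ in time polynomial in the stated size bound. Time counts real arithmetic operations, comparisons and elementary function evaluations.

### 2.1 Uniform Approximation with Explicit Feature Maps

Consider the Gaussian kernel $K(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathcal X=R\,\mathbb B^d$. Other bandwidths correspond to other values of $R$. We seek an explicit $\widetilde K$ of small size with $\|\widetilde K-K\|_\infty\le\varepsilon$.

Given such a $\widetilde K$ with rescaled maps $\Phi,\Psi$, put $\Phi_\pm=(\Phi\pm\Psi)/2$. Since $K$ is symmetric,
$$\Big|K(x,y)-\langle\Phi_+(x),\Phi_+(y)\rangle+\langle\Phi_-(x),\Phi_-(y)\rangle\Big|\le\varepsilon,\qquad \|\Phi_\pm(x)\|^2\le T. \tag{1}$$
Thus $\widetilde K$ yields a single feature map with fixed signs on its coordinates.

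Let $\bar x=x/\|x\|$, with $\bar 0=0$ and $0^0=1$. The Taylor expansion of $K$ is
$$K(x,y)=\sum_{r\ge0}a_r(x)a_r(y)\langle\bar x,\bar y\rangle^r,\qquad a_r(x)=\frac{e^{-\|x\|^2/2}\|x\|^r}{\sqrt{r!}},\qquad \sum_{r\ge 0} a_r(x)^2=1. \tag{2}$$
The main task is therefore to approximate the polynomial kernels $\langle x,y\rangle^r$ on $\mathbb B^d$.

### 2.2 Layered Greedy Features

The construction is organized around the following notion, where $C_0$ is an absolute constant fixed in Lemma 7.

**Definition 3** (layered function). A function $G$ is *$n$-layered* if it is a finite sum
$$G=\sum_{b\ge0}\frac1n\sum_{a=1}^nG_{b,a},$$
where each $G_{b,a}$ has size at most $C_04^b$, weight at most $C_0$, and $\|G_{b,a}\|_\infty\le C_02^{-b}$.

Multiplying $r$ such functions directly creates $n^r$ tuples of indices. We will keep only tuples that form paths in expander graphs, so that the factor $n$ is paid once.

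> **Algorithm 1: Layered Greedy Features**
>
> **Input:** degrees $r\le q$, coarse accuracy $\delta$, correction order $k$, level budget $B$.
>
> 1. Build coarse kernels $p_0,\dots,p_q$ with $|p_i(x,y)-\langle x,y\rangle^i|\le\delta$ (Lemma 6).
> 2. Write each $p_i$ exactly as an $n$-layered function, using greedy pursuit on the first argument and load balancing on the second (Lemma 7).
> 3. Express $\langle x,y\rangle^r$, up to error $(2q\delta)^k$, as a signed sum of products of at most $2k$ coarse kernels (Lemma 9).
> 4. Expand each product into blocks of features, and select the blocks of total level at most $B$ (Lemma 8).
>
> **Output:** the concatenation of the selected features.

Step 1 has a poor dependence on its accuracy. However, $\delta$ will not depend on $\varepsilon$, and Steps 2–4 supply the remaining accuracy at nearly the Monte Carlo rate.

## 3 Theoretical Guarantees

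For $q\ge2$ and $\gamma\in(0,1)$, define the overhead
$$\mathcal E(d,q,\gamma)=\exp\Big(C\big(\log\log d+\gamma^{-1}\log(q/\gamma)\big)^5\Big).$$
All proofs are in the supplementary material.

**Theorem 1** (polynomial kernels). *Let $q\ge2$, $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2]$. For every integer $0\le r\le q$, there is an explicit $G_r$ such that*
$$|G_r(x,y)-\langle x,y\rangle^r|\le\varepsilon\qquad\text{for all }x,y\in\mathbb B^d,$$
*with size at most $d\,\varepsilon^{-2-\gamma}\,\mathcal E(d,q,\gamma)$ and weight at most $(q/\gamma)^C\varepsilon^{-\gamma}$.*

**Theorem 2** (Gaussian kernel). *Let $R\ge1$, $\gamma\in(0,1)$, $\varepsilon\in(0,1/2]$, and $q=\lceil2R^2+\log_2(2/\varepsilon)\rceil$. There is an explicit $\widetilde K$ with $\|\widetilde K-K\|_\infty\le\varepsilon$ on $R\,\mathbb B^d$, whose size and weight satisfy*
$$M\le d\,\varepsilon^{-2-\gamma}\,\mathcal E(d,q,\gamma),\qquad T\le(q/\gamma)^C\varepsilon^{-\gamma}.$$
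*In particular, if $d/\varepsilon\to\infty$ and $\log R=o\big(\log^{1/5}(d/\varepsilon)\big)$, one can take*
$$M=(d/\varepsilon^2)^{1+o(1)},\qquad T=(d/\varepsilon)^{o(1)}.$$

The condition on $R$ covers every poly-logarithmic radius. The next statement, which we deduce from a rank bound of Alon [7], shows that the exponents are optimal already for $R=1$.

**Theorem 3** (optimality). *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds. If $R\ge1$, $\varepsilon\le c_\gamma$ and $d\ge\varepsilon^{-\gamma}$, then every $\widetilde K$ with $\|\widetilde K-K\|_\infty\le\varepsilon$ on $R\,\mathbb B^d$ has size at least $c_\gamma\,d\,\varepsilon^{-2+\gamma}$.*

Theorem 3 makes no assumption on how the features are produced. In its regime, randomness and unlimited computation can save only a sub-polynomial factor over Theorem 2. Some condition on $d$ is necessary, because in fixed dimension Taylor features have size poly-logarithmic in $1/\varepsilon$.

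We now turn to learning. Let $\mathcal H$ be the RKHS of $K$ on $\mathcal X$.

**Corollary 4** (learning without signs). *Let $\Phi_+$ be obtained from Theorem 2 as in (1). For every $f\in\mathcal H$ there is $\theta\in\mathbb R^M$ with*
$$\|\theta\|\le\|f\|_{\mathcal H},\qquad \sup_{x\in\mathcal X}|f(x)-\langle\theta,\Phi_+(x)\rangle|\le\sqrt\varepsilon\,\|f\|_{\mathcal H}.$$
*Consequently, let $\mathcal R$ be the risk of a $1$-Lipschitz loss under any data distribution with inputs in $\mathcal X$ and finite risk. If $\hat f$ minimizes the empirical risk of $N_{\rm tr}$ i.i.d. samples over $\{\langle\theta,\Phi_+(\cdot)\rangle:\|\theta\|\le\rho\}$, then*
$$\mathbb E\,\mathcal R(\hat f)-\inf_{\|f\|_{\mathcal H}\le\rho}\mathcal R(f)\le\rho\sqrt\varepsilon+2\rho\sqrt{T/N_{\rm tr}}.$$

The two terms are the approximation error and the estimation error. One fixed map serves all targets and all distributions, including those chosen after the map is published.

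**Remark 1** (multiple kernels). The functions $G_r$ do not depend on the bandwidth, which enters (2) only through the scalars $a_r$. They therefore serve all Gaussian kernels for which degree $q$ suffices. They also give an $\varepsilon$-approximation of every kernel $\sum_{r\le q}c_r\langle x,y\rangle^r$ with $\sum_r|c_r|\le1$.

**Remark 2** (limitations). We do not prove that one can take $\Phi_-=0$ in general. Lemma 6 and (2) give such a map, of size $d^{1+o(1)}$, only when $\log(R/\varepsilon)=o(\log^{1/5}d)$. Our features are discontinuous. Their number is quasi-polynomial in $R$, whereas that of random Fourier features is logarithmic in $R$. Finally, Theorem 3 concerns kernel approximation, and we do not claim that the feature count in Corollary 4 is optimal for learning.

## 4 Related Literature

**Random features:** Besides Fourier sampling [1], randomized constructions include tensor sketches for polynomial kernels [8, 9]. Ahle et al. [9] compose degree-two sketches along a binary tree, and Lemma 6 uses the same tree. Recently, Mahabadi, Silwal and Wagner [10] gave random Fourier features computable in near-linear time. Our concern is the number of features, and we claim only polynomial evaluation time.

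**Deterministic features:** Taylor features [3], quasi-Monte Carlo features [11, 12] and quadrature features [2] are effective when $d$ is small. For large $d$, the best published bounds that we know come from pseudorandom generators. The generator of Kothari and Meka [4] fools Gaussian halfspaces to error $\eta$ with seed length $O(\log d+\log(1/\eta)\log\log(1/\eta))$. Using its outputs as frequencies gives $d^{O(1)}(R/\varepsilon)^{O(\log\log(R/\varepsilon))}$ positively weighted features. Gopalan, Kane and Meka [5] treat general product tests. Theorem 2 reduces the exponents of $d$ and $1/\varepsilon$ to their optimal values, at the price of signs. Its closest analogue is Ta-Shma's construction of $\varepsilon$-biased sets of size $d/\varepsilon^{2+o(1)}$ [13], which approximates the equality kernel on $\{0,1\}^d$.

**Greedy approximation:** The correlation rule used in [6] goes back to matching pursuit [14], and we use it without refitting. Representations with uniformly small coefficients are called Kashin representations. Lyubarskii and Vershynin [15] computed them by a geometrically convergent iteration. Such a representation controls only one argument of a kernel. Lemma 7 handles the other argument through layers, while keeping the identity exact.

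**Pseudorandomness:** Lemma 5 is a version of Indyk's embedding of $\ell_2$ into $\ell_1$ [16]; see also [17, 18]. We reproduce his argument to obtain the parameters that we need. The product step in Lemma 6 is the expander product of [19]. Telescoping over samplers of increasing accuracy, with signed weights, is due to Braverman, Cohen and Garg [20], and truncation by total level is Smolyak's rule [21]. Lemma 9 is Richardson iteration, which was used for error reduction in [22, 23, 24]. These techniques are usually applied with constant-factor losses in seed length, which are polynomial losses in size. Our contribution is the layered factorization and its combination with these tools at a sub-polynomial loss.

## 5 Comparison of Feature Counts

The table lists sizes that suffice for uniform accuracy $\varepsilon$ for the Gaussian kernel on a ball of fixed radius.

| Method | Deterministic | Weights | Size |
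|---|---|---|---|
| Random Fourier features [1] | no | positive | $\tilde O(d/\varepsilon^2)$ |
| Taylor features [3] | yes | positive | $\binom{d+q}{q}$, with $q=O\big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\big)$ |
| Sparse grids [2] | yes | signed | $C_\gamma 2^{O(d)}\varepsilon^{-\gamma}$, for any $\gamma\in(0,1)$ |
| Halfspace generator [4] | yes | positive | $d^{O(1)}\varepsilon^{-O(\log\log(1/\varepsilon))}$ |
| **Theorem 2** | **yes** | **signed** | $(d/\varepsilon^2)^{1+o(1)}$ |

The comparison is asymptotic. The overhead $\mathcal E$ is too large for practical parameter values, and we report no experiments.

## Supplementary Material

We invoke four published results.

**Fact A** (strong extractors [25]). *Let $N$ be a power of two, $1\le k\le N$, and $0<\xi\le1/4$. There are polynomial-time computable maps $h_1,\dots,h_D:[N]\to[m]$, where $D$ and $m$ are powers of two satisfying*
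$$D\le\exp\big(C\log^3(\log(2N)/\xi)\big),\qquad \xi^2k/C\le m\le k,$$
*with the following property. If $i$ has a distribution whose atoms are at most $1/k$, and $t$ is independent and uniform on $[D]$, then $(t,h_t(i))$ is within total variation distance $\xi$ of uniform on $[D]\times[m]$.*

For $k\le C/\xi^2$ this holds trivially with $m=1$. We call $h_t^{-1}(j)$ the *bucket* $(t,j)$.

**Fact B** (Ramanujan graphs [26, 27]). *Let $J$ be the $n\times n$ matrix with all entries $1/n$. For each integer $c\ge0$, one can deterministically compute, in time polynomial in $n$, a doubly stochastic matrix $A_c$ with at most $4^{c+1}$ nonzero entries per row and $\|A_c-J\|\le2^{-c}$.*

Here $A_c$ is the normalized biadjacency matrix of a bipartite Ramanujan multigraph of degree $4^{c+1}$. We take $A_c=J$ once $4^{c+1}\ge n$.

**Fact C** (Kerdock bases; see the proof of [17, Proposition 3.2]). *If $s\ge4$ is a power of four, one can construct in polynomial time $s/2$ orthonormal bases of $\mathbb R^s$ such that vectors from different bases have inner product $\pm s^{-1/2}$.*

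**Fact D** (Alon [7]). *Let $n^{-1/2}\le\delta<1/4$. A real $n\times n$ matrix whose diagonal entries are at least $1/2$, and whose other entries are at most $\delta$ in absolute value, has rank at least $\log n/(C\delta^2\log(1/\delta))$.*

We also use the following bookkeeping observation twice.

$(\ast)$ *Let $\Lambda\ge\max\{1/2,\log\log d\}$ and fix $a\ge1$. Start in dimension $O(d)$ and perform $O(\Lambda)$ steps, each multiplying the current dimension $N$ by at most $\exp(C(\Lambda+\log\log N)^a)$. Then the final dimension is at most $d\exp(O(\Lambda^{a+1}))$.*

Indeed, as long as $\log(N/d)\le C'\Lambda^{a+1}$, we have $\log\log N=O(\Lambda+\log C')$. The total growth of $\log N$ is then $O(\Lambda(\Lambda+\log C')^a)$, which is below $C'\Lambda^{a+1}$ for a large constant $C'$.

### Coarse kernels

**Lemma 5** (spreading, after [16]). *For $\delta\in(0,1/2]$, there is an explicit linear map $E:\mathbb R^d\to\mathbb R^N$, where $N$ is a power of four and $N\le d\exp(C\log^4(\log(d)/\delta))$, such that $E^\top E=NI$ and*
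$$\frac1N\sum_{i:\,|(Ez)_i|>W}(Ez)_i^2\le\delta\quad\text{for all }z\in\mathbb B^d,\qquad\text{where }W=C\delta^{-5}.$$

**Proof of Lemma 5:** Say that a linear isometry $U:\mathbb R^d\to\mathbb R^N$ has *profile* $(k,\eta)$, with $1\le k\le N$, if the following holds. For every unit $z$, the distribution $((Uz)_i^2)_i$ is within total variation distance $\eta$ of a distribution with atoms at most $1/k$. It suffices that the atoms exceeding $1/k$ have total mass at most $\eta$, since their excess can be redistributed.

We start from zero padding to a power of two $N_0\in[d,2d)$, which has profile $(1,0)$.

*One round.* Suppose that $U$ has profile $(k,\eta)$, and let $\xi\le1/4$ be a negative power of two. Apply Fact A with $(N,k,\xi)$. Form $D$ copies of $Uz/\sqrt D$, and split copy $t$ into the buckets of $h_t$. The squared norms of the buckets form a distribution within $\eta+\xi$ of uniform.

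Let $s$ be the least power of four with $s\ge2N/(m\xi)$. Call a bucket *large* if it has more than $s$ coordinates, and *heavy* if its squared norm exceeds $1/(\xi Dm)$. By Markov's inequality, each kind makes up at most a fraction $\xi$ of the buckets. Together they carry mass at most $\eta+3\xi$.

Leave the large buckets unchanged. Pad every other bucket to a vector $v\in\mathbb R^s$, and replace it by its coefficients in $1/\xi\le s/2$ bases from Fact C, scaled by $\sqrt\xi$. Largeness does not depend on $z$, so the resulting map is a linear isometry.

Fewer than $\sqrt s$ of the new coordinates of $v$ have square exceeding $\|v\|^2/\sqrt s$. By Gershgorin's theorem, the corresponding basis vectors have a Gram matrix of norm at most $2$. These coordinates therefore carry mass at most $2\xi\|v\|^2$.

After padding, the new isometry has dimension $N'=2Dms/\xi$ and profile $(k',\eta+5\xi)$, where $k'=\max\{1,\xi Dm\sqrt s\}$. Since $s\le8N/(m\xi)$ and $m\ge\xi^2k/C$,
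$$N'\le16DN/\xi^2,\qquad N'/k'\le2\sqrt s/\xi^2\le C\xi^{-4}\sqrt{N/k}. \tag{3}$$

*Iteration.* Let $\xi_0\in(\delta/20,\delta/10]$ be a power of two, and let $I_0=\lceil\log_2\log_2N_0\rceil$. Run rounds with $\xi=\xi_02^{-i}$ for $i=I_0,I_0-1,\dots,1$, in this order. The final profile is $(k,\delta/2)$, and (3) gives
$$N/k\le N_0^{2^{-I_0}}\prod_{i=1}^{I_0}\big(C\xi_0^{-4}16^i\big)^{2^{1-i}}\le C\delta^{-8}.$$
Fewer than $\delta k/2$ coordinates satisfy $(Uz)_i^2>2/(\delta k)$, so they carry mass at most $\delta$.

Pad $N$ to a power of four and set $E=\sqrt N\,U$. This proves the claim for unit vectors, and hence on the ball. The bound on $N$ follows from (3) and $(\ast)$, with $\Lambda=\log(\log(d)/\delta)$ and $a=3$. ∎

**Lemma 6** (coarse features). *For $q\ge2$ and $\delta\in(0,1/2]$, there are explicit maps $\phi_0,\dots,\phi_q:\mathbb B^d\to\mathbb B^{d'}$, with $d'\le d\exp(C\log^5(q\log(d)/\delta))$, such that the kernels $p_r(x,y)=\langle\phi_r(x),\phi_r(y)\rangle$ satisfy*
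$$p_0=1,\qquad p_1(x,y)=\langle x,y\rangle,\qquad |p_r(x,y)-\langle x,y\rangle^r|\le\delta.$$

**Proof of Lemma 6:** Put $\xi=\delta/(6q)$. In any dimension $e\ge3$, we first construct $\pi:\mathbb B^e\times\mathbb B^e\to\mathbb B^{e'}$ with
$$|\langle\pi(x,x'),\pi(y,y')\rangle-\langle x,y\rangle\langle x',y'\rangle|\le6\xi,\qquad e'\le e\exp\big(C\log^4(\log(e)/\xi)\big). \tag{4}$$

Take $E$ and $W$ from Lemma 5, in dimension $e$ and with accuracy $\xi^2$. Let $w(x)$ be $Ex$ with the entries of magnitude above $W$ set to zero. Then
$$\|w(x)\|^2\le N,\qquad |N^{-1}\langle w(x),w(y)\rangle-\langle x,y\rangle|\le2\xi.$$
Let $A=A_c$ be the $N\times N$ matrix of Fact B, for the least $c$ with $2^{-c}W^4\le\xi$. For each pair $(i,j)$ with $A_{ij}>0$, define
$$\pi_0(x,x')_{ij}=\sqrt{A_{ij}/N}\;w_i(x)\,w_j(x').$$
Put $f_i=w_i(x)w_i(y)$ and $g_j=w_j(x')w_j(y')$. Then $\langle\pi_0(x,x'),\pi_0(y,y')\rangle=N^{-1}f^\top Ag$. This differs by at most $2^{-c}W^4\le\xi$ from $N^{-1}f^\top Jg$, which is the product of the means of $f$ and $g$.

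Hence $\|\pi_0\|^2\le1+\xi$, and $\pi_0$ has error at most $5\xi$. The map $\pi=\pi_0/\sqrt{1+\xi}$ has at most $4^{c+1}N$ coordinates and satisfies (4).

Now let $\phi_0$ be a fixed unit vector, $\phi_1(x)=x$, and $\phi_r=\pi(\phi_{\lfloor r/2\rfloor},\phi_{\lceil r/2\rceil})$ for $r\ge2$. All inner products lie in $[-1,1]$, so by induction the error of $p_r$ is at most $6\xi(r-1)\le\delta$. The recursion has depth $\lceil\log_2q\rceil$, and $(\ast)$ with $a=4$ bounds $d'$. ∎

### Greedy layering

**Lemma 7** (the linear kernel is layered). *There is an absolute constant $C_0$ such that, for every dimension $e\ge3$, the kernel $\langle x,y\rangle$ on $\mathbb B^e$ is $n$-layered for some $n\le e\exp(C\log^4(2\log e))$. All features are computable in time polynomial in $n$.*

**Proof of Lemma 7:** Take $E:\mathbb R^e\to\mathbb R^N$ from Lemma 5 with $\delta=1/2$, so that $W$ is an absolute constant. For a unit vector $z$, the entries of $Ez$ of magnitude at most $W$ carry at least half of its squared norm. Therefore, with $\kappa=1/(2W)$,
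$$\kappa\|z\|\le N^{-1}\|Ez\|_1\le\|z\|\qquad\text{for all }z. \tag{5}$$

*Step 1: greedy pursuit on $x$.* Consider the candidate atoms $g_\sigma=N^{-1}E^\top\sigma$ for $\sigma\in\{\pm1\}^N$. Each has norm at most $1$. Start from the residual $z_0=x$. The atom most correlated with $z_t$ is given by $\sigma_t=\operatorname{sign}(Ez_t)$, with $\operatorname{sign}(0)=1$. Set
$$\lambda_t=\langle z_t,g_{\sigma_t}\rangle=N^{-1}\|Ez_t\|_1,\qquad z_{t+1}=z_t-\lambda_tg_{\sigma_t}.$$
By (5),
$$\|z_{t+1}\|^2\le\|z_t\|^2-\lambda_t^2\le(1-\kappa^2)\|z_t\|^2,\qquad\text{and so}\qquad \sum_t\lambda_t\le\sum_t\|z_t\|\le 2/\kappa^2.$$
After $t_0=O(\log N)$ steps we have $\|z_{t_0}\|\le N^{-1/2}$, and thus $\|Ez_{t_0}\|_\infty\le1$. Put
$$u(x)=\sum_{t<t_0}\lambda_t\sigma_t+Ez_{t_0},\qquad v(y)=Ey,\qquad \tau=1+2/\kappa^2.$$
Then $N^{-1}E^\top u(x)=x$ exactly, which gives
$$\langle x,y\rangle=\frac1N\sum_{i=1}^Nu_i(x)v_i(y),\qquad \|u(x)\|_\infty\le\tau,\qquad \|v(y)\|^2\le N. \tag{6}$$

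*Step 2: sorting the coordinates of $v(y)$ into layers.* For $b=0,\dots,\log_4N$, let $k_b=N/4^b$. Apply Fact A with parameters $(N,\max\{1,k_b/8\},1/4)$. This gives $D_b$ maps $h_{b,t}:[N]\to[m_b]$, with $k_b/C\le m_b\le k_b$. These maps depend on neither $x$ nor $y$.

We define nested sets $S_b=S_b(y)$ with $|S_b|\le k_b$, starting from $S_0=[N]$. Given $S_b$, call a bucket of level $b$ *good* if it contains at most $8N/m_b$ coordinates in total and at most $8k_b/m_b$ elements of $S_b$. By Markov's inequality, at most a quarter of the buckets are not good.

Let $\omega_{b,i}$ be the fraction of $t\in[D_b]$ for which the bucket $(t,h_{b,t}(i))$ is good. Let $Z_b=\{i:\omega_{b,i}<1/2\}$. We claim that $|Z_b|<k_b/8$. Otherwise Fact A applies to the uniform distribution on $Z_b$. It shows that the probability of landing in a bucket that is not good is at most $1/4+1/4$, which contradicts the definition of $Z_b$.

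Let $H_b=\{i:|v_i(y)|>2^{b+2}\}$. By (6), $|H_b|\le k_b/16$. Define
$$S_{b+1}=S_b\cap(Z_b\cup H_b),\qquad Y_b=S_b\setminus S_{b+1}.$$
Then $|S_{b+1}|\le k_b/4$, as required. At the last level $k_b=1$, so $S_{b+1}$ is empty. The sets $Y_b$ thus partition $[N]$, and every $i\in Y_b$ satisfies
$$|v_i(y)|/\omega_{b,i}\le2^{b+3}. \tag{7}$$

*Step 3: the factorization.* For each bucket $(t,j)$ of level $b$, define
$$G_{b,(t,j)}(x,y)=\frac{m_b}{N}\sum_{i\in h_{b,t}^{-1}(j)}u_i(x)\,\tilde v_i(y),$$
where $\tilde v_i(y)=v_i(y)/\omega_{b,i}$ if $i\in Y_b$ and $(t,j)$ is good, and $\tilde v_i(y)=0$ otherwise. The vector $\tilde v$ depends only on $y$ and on the bucket. Each $i\in Y_b$ lies in exactly $\omega_{b,i}D_b$ good buckets, so
$$\frac1{D_bm_b}\sum_{t,j}G_{b,(t,j)}(x,y)=\frac1N\sum_{i\in Y_b}u_i(x)v_i(y).$$
By (6), these averages sum over $b$ to $\langle x,y\rangle$.

A bucket with more than $8N/m_b$ coordinates is not good for any $y$, so its function vanishes. Every other $G_{b,(t,j)}$ has size at most $8N/m_b\le C4^b$. The vector $\tilde v(y)$ has at most $8k_b/m_b$ nonzero entries, each bounded as in (7). Hence
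$$\|G_{b,(t,j)}\|_\infty\le\frac{m_b}N\cdot\frac{8k_b}{m_b}\cdot\tau2^{b+3}=64\tau\,2^{-b},$$
and the weight is at most
$$\frac{m_b}N\cdot\tau\sqrt{\frac{8N}{m_b}}\cdot2^{b+3}\sqrt{\frac{8k_b}{m_b}}=64\tau.$$

Finally, let $n=N\max_bD_b$. Each $D_bm_b$ divides $n$, so repeating terms turns every average into an average over $[n]$. The bound on $n$ follows from Lemma 5 and Fact A. ∎

### Feature selection and error correction

**Lemma 8** (selecting products of features). *Let $G^{(1)},\dots,G^{(r)}$ be $n$-layered, with $r\ge1$. Let $\alpha\in(0,1)$, $B\ge0$ and $\Gamma=20C_0/\alpha^2$. There is a function $\widetilde G$ with*
$$\Big\|\widetilde G-\prod_{j=1}^rG^{(j)}\Big\|_\infty\le\Gamma^r2^{-(1-\alpha)B},\qquad \text{size}\le n\Gamma^r2^{(2+\alpha)B},\qquad \text{weight}\le\Gamma^r2^{\alpha B}.$$
*Its features are computable from those of the factors in time polynomial in this size bound.*

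**Proof of Lemma 8:** Take the $n\times n$ matrices of Fact B. Put $\Delta_0=A_0$ and $\Delta_c=A_c-A_{c-1}$ for $c\ge1$. Then $J=\sum_c\Delta_c$ is a finite sum, and $\|\Delta_c\|\le3\cdot2^{-c}$. Each row of $\Delta_c$ has at most $5\cdot4^c$ nonzero entries, whose absolute values sum to at most $2$.

Fix $(x,y)$, and let $V^{(j)}_b$ be the diagonal matrix with entries $G^{(j)}_{b,a}(x,y)$ for $a\in[n]$. For $\mathbf b\in\mathbb Z_{\ge0}^r$ and $\mathbf c\in\mathbb Z_{\ge0}^{r-1}$, define
$$Q_{\mathbf b,\mathbf c}=\frac1n\mathbf 1^\top V^{(1)}_{b_1}\Delta_{c_1}V^{(2)}_{b_2}\cdots\Delta_{c_{r-1}}V^{(r)}_{b_r}\mathbf 1
=\frac1n\sum_{a_1,\dots,a_r}\ \prod_{j<r}(\Delta_{c_j})_{a_ja_{j+1}}\prod_{j\le r}G^{(j)}_{b_j,a_j}.$$
Summing over $\mathbf c$ replaces every $\Delta_{c_j}$ by $J=n^{-1}\mathbf 1\mathbf 1^\top$, and the expression then factorizes. Therefore
$$\prod_jG^{(j)}=\sum_{\mathbf b,\mathbf c}Q_{\mathbf b,\mathbf c}.$$

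Call $\ell=\sum_jb_j+\sum_jc_j$ the *level* of $(\mathbf b,\mathbf c)$. Bounding operator norms in the first expression for $Q_{\mathbf b,\mathbf c}$ gives
$$\|Q_{\mathbf b,\mathbf c}\|_\infty\le(3C_0)^r2^{-\ell}.$$
In the second expression, at most $n\prod_{j<r}(5\cdot4^{c_j})$ tuples $(a_1,\dots,a_r)$ have a nonzero coefficient. The absolute values of the coefficients, including the factor $1/n$, sum to at most $2^{r-1}$. Hence $Q_{\mathbf b,\mathbf c}$ has size at most $n(5C_0)^r4^\ell$ and weight at most $(2C_0)^r$.

Let $\widetilde G$ be the sum of the blocks with $\ell\le B$. Since $1-2^{-\alpha}\ge\alpha/2$,
$$\sum_{\mathbf b,\mathbf c}2^{-\alpha\ell}\le(2/\alpha)^{2r}.$$
The three claims follow by summing the bounds above, using
$$2^{-\ell}\le2^{-(1-\alpha)B}\,2^{-\alpha\ell}\quad\text{for }\ell>B,$$
$$4^\ell\le2^{(2+\alpha)B}\,2^{-\alpha\ell}\quad\text{and}\quad1\le2^{\alpha B}\,2^{-\alpha\ell}\quad\text{for }\ell\le B.$$
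To compute the features, enumerate the retained blocks and follow the nonzero entries of the matrices $\Delta_{c_j}$. ∎

**Lemma 9** (Richardson correction). *Let $p_0,\dots,p_q$ be as in Lemma 6, and let $0\le r\le q$ and $k\ge1$. There is a sum $F$ of at most $2(2q)^k$ terms with*
$$|F(x,y)-\langle x,y\rangle^r|\le(2q\delta)^k\qquad\text{for all }x,y\in\mathbb B^d.$$
*Each term is, up to sign, a product of between $1$ and $2k$ of the kernels $p_i$. The list of terms depends only on $q$, $r$ and $k$.*

**Proof of Lemma 9:** Work with power series in a formal variable $\zeta$, modulo $\zeta^{q+1}$. Define
$$P=\sum_{i=0}^qp_i\zeta^i,\qquad Z=\sum_{i=1}^q(p_1p_{i-1}-p_i)\zeta^i.$$
Then $(1-p_1\zeta)P=1-Z$, and so
$$\frac1{1-p_1\zeta}-P\sum_{h=0}^{k-1}Z^h=\frac{Z^k}{1-p_1\zeta}.$$
Let $F$ be the coefficient of $\zeta^r$ in $P\sum_{h<k}Z^h$. The coefficient of $\zeta^r$ on the left is $\langle x,y\rangle^r-F$. Each coefficient of $Z$ has magnitude at most $2\delta$, and $|p_1|\le1$. Every coefficient on the right therefore has magnitude at most $(2q\delta)^k$.

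Expanding $F$ gives at most $(q+1)\sum_{h<k}(2q)^h\le2(2q)^k$ signed products, each with between $1$ and $2k-1$ factors. ∎

### Proofs of the main results

**Proof of Theorem 1:** Set $\alpha=\gamma/10$, $\Gamma=20C_0/\alpha^2$ and $\Omega=2q\Gamma^2$. Run Algorithm 1 with
$$\delta=\frac{\Omega^{-1/\alpha}}{2q},\qquad k=\Big\lceil\frac{\alpha\log(2/\varepsilon)}{\log\Omega}\Big\rceil,\qquad 2^{(1-\alpha)B}=\frac{4\Omega^k}{\varepsilon}.$$
Take the coarse kernels of Lemma 6. Apply Lemma 7 in dimension $d'$, and compose its features with the maps $\phi_i$. This shows that all the $p_i$ are $n$-layered with the same $n$. Since $\log(1/\delta)=O(\gamma^{-1}\log(q/\gamma))$, we have $n\le d\,\mathcal E(d,q,\gamma)$.

Take $F$ from Lemma 9, and let $G_r$ be obtained by replacing each product in $F$ by its approximation from Lemma 8. There are at most $2(2q)^k$ products, each with at most $2k$ factors, and $2(2q)^k\Gamma^{2k}=2\Omega^k$. The total error is therefore at most
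$$(2q\delta)^k+2\Omega^k2^{-(1-\alpha)B}=\Omega^{-k/\alpha}+\varepsilon/2\le\varepsilon.$$
The size is at most $2n\Omega^k2^{(2+\alpha)B}$, and the weight is at most $2\Omega^k2^{\alpha B}$.

By the choice of $k$, we have $\Omega^k\le2\Omega\,\varepsilon^{-\alpha}$. Since $\alpha\le1/10$, we also have $(1+\alpha)/(1-\alpha)\le1+3\alpha$, and hence $2^B\le(8\Omega)^2\varepsilon^{-1-3\alpha}$. It follows that
$$\text{size}\le n\,\Omega^C\varepsilon^{-\alpha-(2+\alpha)(1+3\alpha)}\le n\,\Omega^C\varepsilon^{-2-9\alpha},\qquad \text{weight}\le\Omega^C\varepsilon^{-3\alpha}.$$
As $\Omega\le(q/\gamma)^C$, these are the stated bounds after enlarging the constant in $\mathcal E$. Every step is deterministic and takes time polynomial in the size bound. ∎

**Proof of Theorem 2:** The numbers $a_r(x)^2$ are Poisson probabilities with mean $\|x\|^2\le R^2$. Thus
$$\sum_{r>q}a_r(x)^2\le2^{-q}\sum_r2^ra_r(x)^2\le2^{-q}e^{R^2}\le\varepsilon/2.$$
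By the Cauchy–Schwarz inequality, truncating (2) at degree $q$ costs at most $\varepsilon/2$.

Take $G_r=\langle\Phi_r,\Psi_r\rangle$ from Theorem 1 with accuracy $\varepsilon/2$, rescaled so that both maps have norm at most $\sqrt T$. Define
$$\Phi(x)=\bigoplus_{r=0}^qa_r(x)\Phi_r(\bar x),\qquad \Psi(y)=\bigoplus_{r=0}^qa_r(y)\Psi_r(\bar y).$$
Since $\sum_ra_r(x)a_r(y)\le1$, the total error is at most $\varepsilon$. Since $\sum_ra_r(x)^2=1$, the weight is at most $T$. The size grows by a factor $q+1$, which is absorbed in $\mathcal E$.

For the last assertion, let $L=\log(d/\varepsilon)$. The hypothesis gives $\log q=o(L^{1/5})$. Let $\gamma\to0$ slowly enough that $\gamma^{-1}\log(q/\gamma)=o(L^{1/5})$. Then $\mathcal E$, $\varepsilon^{-\gamma}$ and $(q/\gamma)^C$ are all $e^{o(L)}$. ∎

**Proof of Theorem 3:** By restriction we may take $R=1$. Implied constants in this proof depend only on $\gamma$. Suppose that $\widetilde K$ has size $M$. Then
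$$G(x,y)=e^{(\|x\|^2+\|y\|^2)/2}\widetilde K(x,y)$$
also has size $M$, and it is within $3\varepsilon$ of $e^{\langle x,y\rangle}$.

Put $k=\lceil8/\gamma\rceil$, $s=k^2$ and $h=\varepsilon^{1/s}$. Vandermonde matrices are invertible, so there are numbers $\beta_0,\dots,\beta_{s-1}$, depending only on $k$, with
$$\sum_{i=0}^{s-1}\beta_i(i/s)^l=k!\,\mathbf 1\{l=k\}\qquad\text{for }0\le l<s.$$
By Taylor's theorem,
$$G'(x,y):=h^{-k}\sum_{i=0}^{s-1}\beta_i\,G(ihx/s,\,y)=\langle x,y\rangle^k+O\big(h^{-k}(h^s+\varepsilon)\big)=\langle x,y\rangle^k+O(\varepsilon^{1-1/k}).$$
The function $G'$ has size at most $sM$.

Let $\eta=\varepsilon^{1/k}$ and $n=\lfloor\exp(\eta^2d/4)\rfloor$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product of magnitude above $\eta$ with probability at most $2e^{-\eta^2d/2}$. By a union bound, there are unit vectors $x_1,\dots,x_n$ with $|\langle x_i,x_j\rangle|\le\eta$ for all $i\ne j$.

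The matrix $(G'(x_i,x_j))_{i,j}$ is then entrywise within $\delta=\Theta(\varepsilon^{1-1/k})$ of the identity. Since $\eta^2d\ge\varepsilon^{-3\gamma/4}$, we have $n^{-1/2}\le\delta<1/4$ for small $\varepsilon$. Fact D yields, for some $c>0$ depending only on $\gamma$,
$$sM\ge\frac{\log n}{C\delta^2\log(1/\delta)}\ge\frac{c\,d\,\varepsilon^{-2+4/k}}{\log(1/\varepsilon)}.$$
The claim follows because $4/k\le\gamma/2$. ∎

**Proof of Corollary 4:** By scaling, assume $\|f\|_{\mathcal H}=1$. Take points $x_1,\dots,x_s\in\mathcal X$ and $\mu\in\mathbb R^s$ with $\|\mu\|_1\le1$. The reproducing property and (1) give
$$\sum_i\mu_if(x_i)\le\Big(\sum_{i,j}\mu_i\mu_jK(x_i,x_j)\Big)^{1/2}\le\Big(\Big\|\sum_i\mu_i\Phi_+(x_i)\Big\|^2+\varepsilon\Big)^{1/2}\le\Big\|\sum_i\mu_i\Phi_+(x_i)\Big\|+\sqrt\varepsilon.$$
By the minimax theorem,
$$\min_{\|\theta\|\le1}\max_i|f(x_i)-\langle\theta,\Phi_+(x_i)\rangle|=\max_{\|\mu\|_1\le1}\Big(\sum_i\mu_if(x_i)-\Big\|\sum_i\mu_i\Phi_+(x_i)\Big\|\Big)\le\sqrt\varepsilon.$$
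The compact sets $\{\theta\in\mathbb B^M:|f(x)-\langle\theta,\Phi_+(x)\rangle|\le\sqrt\varepsilon\}$, indexed by $x\in\mathcal X$, therefore have the finite intersection property. Any point in their intersection proves the first claim.

Since the loss is $1$-Lipschitz, the best linear predictor with $\|\theta\|\le\rho$ has risk at most $\rho\sqrt\varepsilon$ above the infimum over the RKHS ball. Since $\|\Phi_+\|^2\le T$, the linear class has Rademacher complexity at most $\rho\sqrt{T/N_{\rm tr}}$. By symmetrization and contraction [28], the expected excess risk of empirical risk minimization within this class is at most twice that quantity. Adding the two errors completes the proof. ∎
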